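# Contagion Identifies Causal Structure Under Network Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent units, conditional independences determine a causal graph only up to Markov equivalence, and only under assumptions such as faithfulness. Dependence between units is usually treated as a further obstacle, especially when the network is unknown. We show that contagion can remove both limitations. In chain graph models where friends tend to agree, a variable causes no other variable exactly when its values at different units are never negatively associated given everything else. The criterion applies once some unit has two friends who are not friends with each other. It covers nonparametric monotone mechanisms, arbitrary positive binary Bayesian networks, and Gaussian models with effects of any sign. It identifies the network, every causal arrow and every causal effect, without faithfulness. For sparse homogeneous Gaussian models, $n$ copies of a network with $m$ units and $p$ variables per unit permit exact recovery if and only if $n\min(m,p)$ is at least of order $\log(mp)$. In particular, a single data matrix can suffice.

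## 1 INTRODUCTION

People who interact come to resemble one another, and a treatment given to one of them may change the outcomes of others [12]. Chain graphs describe such data using arrows for causation and undirected edges for contagion [14, 25]. Using them requires two kinds of knowledge: which units are connected, and which variables cause which.

Bhattacharya, Malinsky and Shpitser [2] showed how to learn the connections. They assume a known unit-level causal graph, faithfulness, and a growing number of independent blocks of units. They name the case where neither the network nor the unit-level graph is known as the most general version of the problem, and set it aside as an instance of general chain graph learning. They also leave open *full interference*, where only one network is observed.

General algorithms for learning these chain graphs return an equivalence class, under faithfulness or related conditions [17, 19], as do their counterparts for directed acyclic graphs (DAGs) [6, 24]. Full orientation is possible under restrictions on the noise [20, 23]. For chain graphs with the different Andersson–Madigan–Perlman interpretation, it is possible under variance or low-rank conditions [26, 29].

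It is also known that dependence between units can help orient edges. Relational causal discovery uses an observed relational skeleton [15, 18], and causal de Finetti methods use known exchangeable groups [10]. Both rely on faithfulness. Wu and Bhattacharya [28] distinguish contagion from latent confounding in one network, with the network and causal order given. Row and column dependence can be learned jointly from one data matrix [30], and this idea has been extended to DAGs [5, 16]. In the Gaussian model of [16], however, Markov equivalent DAGs have the same likelihood, and the guarantees take the causal order as given.

Our results contribute to both literatures. For causal discovery, Theorem 1 identifies every arrow from the sign of a conditional association, without faithfulness and without knowing the network. For causal inference under interference, Theorem 3 addresses both open cases of [2] at once in homogeneous Gaussian models. It recovers the network and the causal graph from as little as one sample, with optimal sample complexity.

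## 2 MOTIVATING EXAMPLE AND BACKGROUND ASSUMPTIONS

Suppose a school survey records vaping $A_i$ and poor sleep $Y_i$ for each pupil $i$. Both behaviors spread between friends, but friendships are not recorded. We want to know which behavior causes the other. If pupils were independent, no amount of such data would tell us.

Let pupils 1 and 3 be friends of pupil 2 but not of each other, and suppose $A$ causes $Y$. Given all other variables, $Y_1$ and $Y_3$ are independent. This is not true of $A_1$ and $A_3$, because both enter the normalizing function of $P(\mathbf y\mid\mathbf a)$. That function is in the denominator, so the association between $A_1$ and $A_3$ is *negative*. This is a form of explaining away [27].

The sign of the effect of $A$ on $Y$ enters twice, once for each pupil, so it does not matter. If $A$ has several children, all their contributions are negative and cannot cancel. Contagion by itself produces positive associations, so we can recognize the negative one without knowing who is friends with whom.

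We assume that there are no hidden confounders and that causation between different variables is acyclic. As in [2], we assume *tier symmetry*: connections between copies of the same variable are undirected. We add that these connections favor agreement. Finally, each causal effect must reach the network, either because the affected variable is contagious or because the effect spills over. This is a condition on single arrows, and it allows different causal paths to cancel.

## 3 PRELIMINARIES

### 3.1 Graphical Terminology

There are $m$ units and $p\ge2$ variables per unit. Variable $k$ of unit $i$ is $X_{k,i}$, and the *tier* $\mathbf X_k$ collects its $m$ copies. For a set $S$ of variables, $\mathbf X_S$ collects their tiers.

The network $\mathcal N$ is an undirected graph on units, with ties written $i\sim j$ and adjacency matrix $W$. An *open triad* consists of distinct units with $i\sim h\sim j$ and $i\not\sim j$. A network has no open triad exactly when it is a disjoint union of cliques.

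The causal graph $\mathcal D$ is a DAG on variables, with parents $\mathrm{pa}(k)$ and children $\mathrm{ch}(k)$. A set $S$ is *ancestral* if it contains the parents of its members. A *sink of $S$* is a member with no child in $S$.

### 3.2 Chain Graph Models

We consider densities

$$
P(\mathbf x)=\prod_{k=1}^p\frac{\exp H_k(\mathbf x_k;\mathbf x_{\mathrm{pa}(k)})}{Z_k(\mathbf x_{\mathrm{pa}(k)})},\tag{1}
$$

where

$$
H_k(\mathbf y;\mathbf z)=\sum_i u_{k,i}(y_i,z_i)+\sum_{\{i,j\}:\,i\sim j}v_{k,ij}(y_i,y_j)+\sum_{(i,j):\,i\sim j}w_{k,ij}(y_i,z_j).
$$

Here $z_i$ is the vector of parent values at unit $i$. The potentials $u$, $v$ and $w$ represent own effects, contagion and spillover. Each variable takes values in an open interval or in a finite set of at least two real numbers. The potentials and the normalizing functions $Z_k$ are finite and continuous.

We call the factors in (1) *kernels*. For ancestral $S$, the marginal density $P_S$ is the product of the kernels in $S$. The chain graph $\mathcal G$ contains $X_{k,j}-X_{k,i}$, or $X_{l,j}\to X_{k,i}$, when the *Gibbs factor* $P(x_{k,i}\mid\mathbf x_{k,-i},\mathbf x_{\mathrm{pa}(k)})$ depends on the other endpoint. Every tie of $\mathcal N$ and every arrow of $\mathcal D$ is taken to carry at least one edge of $\mathcal G$.

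Ties are *attractive* if every contagion potential satisfies

$$v(a,a)+v(a',a')\ge v(a,a')+v(a',a)\quad\text{for all }a,a'.$$

A function $F$ has *increasing differences* if $F(y',z')+F(y,z)\ge F(y',z)+F(y,z')$ whenever $y<y'$ and $z<z'$. We study three classes of models, all with attractive ties.

**(M) Monotone mechanisms.** Every $v_{k,ij}$ has increasing differences. Each arrow $l\to k$ has a sign $s\in\{-1,1\}$ such that all $s\,u_{k,i}$ and $s\,w_{k,ij}$ have increasing differences in the values of $k$ and $l$, whatever the other parents' values. For each arrow, either the differences of all $w_{k,ij}$ are strict, or those of all $u_{k,i}$ and $v_{k,ij}$ are strict. The potentials are otherwise arbitrary and may vary between units.

**(B) Bayesian networks with imitation.** Variables are finite-valued, and

$$u_{k,i}(y,z)=\log q_k(y\mid z),\qquad v_{k,ij}(y,y')=J_k\,1\{y=y'\},\qquad w=0,$$

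with $J_k>0$. Each $q_k$ is an arbitrary positive probability table that depends on every parent. At least one of the following holds:

- (B1) All variables are binary.
- (B2) Two nonadjacent units have the same nonempty set of neighbors.
- (B3) All $J_k$ are below a positive threshold depending on $\mathcal N$ and the tables.

**(G) Homogeneous Gaussian mechanisms.** The kernels are

$$
\mathbf X_k\mid\mathbf X_{\mathrm{pa}(k)}\sim N\Big(\Omega_k^{-1}\sum_{l\in\mathrm{pa}(k)}B_{kl}\mathbf X_l,\ \Omega_k^{-1}\Big),\tag{2}
$$

where $\Omega_k=\omega_kI-\rho_kW\succ0$, $\rho_k\ge0$ and $B_{kl}=\beta_{kl}I+\gamma_{kl}W$. The coefficients $\beta_{kl},\gamma_{kl}$ may have any signs, and each arrow satisfies

$$\delta_{kl}:=\beta_{kl}\rho_k+\gamma_{kl}\omega_k\ne0.$$

### 3.3 Causal Models

We interpret interventions by the chain graph g-formula [14], so the kernels determine all interventional distributions. Intervening on a whole tier removes its kernel from (1) and fixes its value in the others. The population average overall effect (PAOE) of $l$ on $k$ compares $m^{-1}\sum_i\mathbb E[X_{k,i}]$ under two policies for assigning $\mathbf X_l$.

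## 4 MODEL SELECTION FOR UNKNOWN NETWORKS AND CAUSAL GRAPHS

Proofs appear in the Supplement.

### 4.1 The Agreement Score

Fix $l\in S$, units $i\ne j$, values $a\ne a'$ and a configuration $\mathbf x$ of $\mathbf X_S$. Let $\mathbf x^{bb'}$ be $\mathbf x$ with $(x_{l,i},x_{l,j})$ replaced by $(b,b')$. The corresponding *agreement score of $l$ in $S$* is

$$
\Lambda=\log\frac{P_S(\mathbf x^{aa})\,P_S(\mathbf x^{a'a'})}{P_S(\mathbf x^{aa'})\,P_S(\mathbf x^{a'a})}.
$$

This conditional log odds ratio depends only on the observed data distribution.

For a child $k\in S$ of $l$, let $\mathbf z^{bb'}$ be its parent values in $\mathbf x^{bb'}$. Define

$$
f_k(\mathbf y)=e^{H_k(\mathbf y;\mathbf z^{a'a})-H_k(\mathbf y;\mathbf z^{aa})},\qquad
g_k(\mathbf y)=e^{H_k(\mathbf y;\mathbf z^{aa'})-H_k(\mathbf y;\mathbf z^{aa})}.
$$

Let $\mathbb E_k$ denote expectation under the kernel of $k$ at $\mathbf z^{aa}$.

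**Lemma 1.** *Suppose ties are attractive and $S$ is ancestral. If $l$ is a sink of $S$, all its agreement scores in $S$ are nonnegative. For any $l\in S$ and $i\not\sim j$,*

$$
\Lambda=-\sum_{k\in\mathrm{ch}(l)\cap S}\log\frac{\mathbb E_k[f_kg_k]}{\mathbb E_k[f_k]\,\mathbb E_k[g_k]}.\tag{3}
$$

**Lemma 2.** *Suppose the model is in (M), (B) or (G), and $\mathcal N$ has an open triad. If $S$ is ancestral and $l\in S$ is not a sink of $S$, then $l$ has a negative agreement score in $S$.*

### 4.2 Identification

The lemmas let us find and remove sinks one at a time. Sink removal with other criteria is used in [9, 20].

> **Algorithm 1: PEEL**
> 1. Set $S\leftarrow\{1,\dots,p\}$.
> 2. Choose $l\in S$ with no negative agreement score in $S$.
> 3. Record $P(\mathbf x_l\mid\mathbf x_{S\setminus l})$ as the kernel of $l$.
> 4. Remove $l$ from $S$, and return to step 2 unless $S$ is empty.

**Theorem 1.** *Suppose the model is in (M), (B) or (G), and $\mathcal N$ has an open triad. Then PEEL returns the true kernels. Every model of the form (1) with attractive ties and the same distribution has these kernels, whatever its network and causal order. Hence $\mathcal N$, $\mathcal D$, $\mathcal G$ and all interventional distributions are identified.*

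*Conversely, on every network without an open triad, there are two models in (M) with the same distribution and opposite causal directions.*

Thus direction can be lost when the true network consists of complete blocks, which is the usual default under partial interference.

The open triad condition and $\delta_{kl}\ne0$ have counterparts in the work of Bramoullé, Djebbari and Fortin [3]. There they separate endogenous from contextual peer effects, given the network and the causal direction. Here they identify the network and the direction themselves.

### 4.3 Partial Contagion

When only some variables are contagious, we can still describe what conditional independences reveal. Let $\mathcal G(\mathcal D,\mathcal C)$ have a copy of $\mathcal D$ in each unit, undirected edges along $\mathcal N$ for the variables in $\mathcal C$, and no other edges.

**Proposition 1.** *If $\mathcal N$ has an open triad, then $\mathcal G(\mathcal D,\mathcal C)$ and $\mathcal G(\mathcal D',\mathcal C)$ are Markov equivalent if and only if $\mathcal D$ and $\mathcal D'$ have the same skeleton, the same unshielded colliders, and the same parents of every variable in $\mathcal C$.*

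This is the criterion of Hauser and Bühlmann [11] for equivalence given observational data and one experiment on each variable in $\mathcal C$. A contagious variable therefore orients as many edges as an experiment on that variable.

### 4.4 Search with Independent Blocks

We now observe $n$ independent copies of $\mathbf X$. Fix a degree bound $d\ge3$ for both $\mathcal N$ and the skeleton of $\mathcal D$, and a constant $0<\kappa\le1/20$. The algorithms may use these constants.

Our first result concerns binary variables and allows heterogeneous units. We assume:

- All potentials are bounded by $1/\kappa$ in absolute value.
- Each edge of $\mathcal G$ changes the log odds of its Gibbs factor by at least $\kappa$ at some configuration. The strict differences required in (M) are at least $\kappa$.
- There is a known function $\psi(r)\to0$ with the following property. Changing $\mathbf x_{\mathrm{pa}(k)}$ only beyond distance $r$ from a unit changes the conditional law of $\mathbf X_k$ within distance 3 of that unit by at most $\psi(r)$ in total variation.

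By Dobrushin's comparison theorem [8], the last condition holds if the log odds ratios of ties are at most some $J<4/d$.

**Theorem 2.** *Consider binary models in (M) or (B1) that satisfy these conditions and have an open triad. There is $C=C(d,\kappa,\psi)$ such that, if $n\ge C\log(mp)$, then $\mathcal G$ can be recovered exactly with probability at least $1-1/(mp)$ in time $n(mp)^C$.*

### 4.5 Search with a Single Network

Under homogeneity, units serve as replicates for learning $\mathcal D$, and variables serve as replicates for learning $\mathcal N$. Let $\mathfrak G$ consist of the models in (G) with degrees at most $d$ such that:

- At least $\kappa m$ ordered pairs of units are at distance two.
- The eigenvalues of the joint precision matrix $K=\Sigma^{-1}$ lie in $[\kappa,1/\kappa]$.
- All parameters are at most $1/\kappa$ in absolute value.
- Every $\rho_k$, every $|\delta_{kl}|$ on an arrow, and every nonzero $|\beta_{kl}|$ or $|\gamma_{kl}|$ is at least $\kappa$.

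The first condition holds for every connected network with degree at most $d$ and more than $d+1$ units.

**Theorem 3.** *Let $m\ge5$. There are $C,c>0$, depending only on $d$ and $\kappa$, such that:*

*(a) If $n\min(m,p)\ge C\log(mp)$, Algorithm 4 recovers $\mathcal G$ exactly with probability at least $1-1/(mp)$, for every model in $\mathfrak G$. Its running time is $n(mp)^{O(1+(\log p)/n)}$.*

*(b) If $n\min(m,p)\le c\log(mp)$, every procedure fails with probability at least $1/2$ on some model in $\mathfrak G$.*

So $n=1$ suffices unless one of $m,p$ is exponentially large in the other. The running time is quasi-polynomial in that case, and polynomial once $n\ge\log p$.

**Corollary 3.1.** *Write $\mathbb E[\mathbf X_k\mid\mathrm{do}(\mathbf x_l)]=E_{kl}\mathbf x_l$. Under (a), with $C$ large enough, there are estimates such that, with probability at least $1-2/(mp)$,*

$$\max_{k\ne l}\|\hat E_{kl}-E_{kl}\|_{\mathrm{op}}\le C\sqrt{\frac{\log(mp)}{nm}}.$$

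*The same rate holds simultaneously for all PAOEs of policies with bounded means.*

The difficulty in Theorem 3 is that pooling over units requires the network, while pooling over variables requires the causal graph. We give one subroutine for each task, and then show how to start.

The first subroutine is a least-squares version of pseudolikelihood neighborhood selection [1, 2]. Given parents and parameters for variable $k$, define

$$
e_{k,i}(N)=\omega_kx_{k,i}-\sum_l\beta_{kl}x_{l,i}-\sum_{j\in N}\Big(\rho_kx_{k,j}+\sum_l\gamma_{kl}x_{l,j}\Big).
$$

> **Algorithm 2: LINK** (input: parents and parameters for a set $T$ of variables)
>
> For each unit $i$, return as its neighbors the set $N\not\ni i$, with $|N|\le d$, that minimizes the sample average of $\sum_{k\in T}e_{k,i}(N)^2$.

**Lemma 3.** *There is $\eta_0>0$ such that, for any fixed $T$, the following holds with probability at least $1-Cm^{d+1}e^{-cn|T|}$. LINK returns $W$ on every input that has the true parents and parameters within $\eta_0$ of the truth.*

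The second subroutine needs only a distorted approximation of $W$. Write $\|M\|=m^{-1/2}\|M\|_F$ and $L=16/\kappa^4$. An adjacency matrix $V$ of degree at most $d$ is an *$\varepsilon$-pilot* if

$$\|V-\tau(W)\|\le\varepsilon$$

for some increasing bijection $\tau$ of $\mathbb R$ such that $\tau$ and $\tau^{-1}$ are $L$-Lipschitz. Functions act on symmetric matrices through their eigenvalues.

Let $R$ be the sample second-moment matrix, with $m\times m$ blocks $R_{kl}$. Let $\mathcal Q$ be a finite set of polynomials.

> **Algorithm 3: ORIENT** (input: $V$)
> 1. For $k\le l$, let $\hat\Sigma_{kl}=\hat\Sigma_{lk}$ be the matrix $q(V)$, $q\in\mathcal Q$, closest to $R_{kl}$.
> 2. For each set $U$ of at most $d^2+1$ variables, clip the eigenvalues of $\hat\Sigma_{UU}$ to $[\kappa,1/\kappa]$ and invert, obtaining $\hat K^U$. Set $S\leftarrow\{1,\dots,p\}$.
> 3. For each $l\in S$, choose such a set $U_l\subseteq S$, containing $l$, to maximize $\operatorname{tr}\hat K^{U_l}_{ll}$. Put $M_l=\hat K^{U_l}_{ll}$.
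> 4. Select the $l$ for which the positive off-diagonal part of $M_l$ has least norm. Let $\tilde W$ indicate the off-diagonal entries of $M_l$ below $-\kappa/2$.
> 5. Project $M_l$ and $-\hat K^{U_l}_{lk}$, for $k\in U_l\setminus l$, onto $\operatorname{span}(I,\tilde W)$. This estimates $(\omega_l,-\rho_l)$ and $(\beta_{lk},\gamma_{lk})$. Set estimates of absolute value below $\kappa/2$ to zero.
> 6. Remove $l$ from $S$, and return to step 3 unless $S$ is empty.

**Lemma 4.** *For each accuracy $\eta>0$ there are $\mathcal Q$ and $\varepsilon,C,c>0$, depending only on $d,\kappa,\eta$, such that the following holds with probability at least $1-Cp^2e^{-cnm}$. On all $\varepsilon$-pilots simultaneously, ORIENT returns $\mathcal D$, the zero pattern of the coefficients, and all parameters to within $\eta$.*

To find a pilot, we use the fact that a determinant does not depend on the causal order. Let $\mathcal F_\xi$ be the models (2) with degrees at most $d$, parameters in $\xi\mathbb Z\cap[-2/\kappa,2/\kappa]$, all $\rho_k\ge\kappa/2$, and precision eigenvalues in $[\kappa/2,2/\kappa]$. Call a member *close* if it has the true $\mathcal N$ and $\mathcal D$, and parameters within $2\xi$ of the truth.

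**Lemma 5.** *Fix a sufficiently small $\xi>0$, and suppose $n\min(m,p)\ge C_\xi\log(mp)$. With probability at least $1-2e^{-c_\xi nmp}$, every member of $\mathcal F_\xi$ whose likelihood is at least that of a close member has a network that is a $C\xi$-pilot. The constant $C$ does not depend on $\xi$.*

The member in Lemma 5 may have the wrong causal order.

> **Algorithm 4: JOINT SEARCH**
> 1. Let $T$ be the first $\lceil C_1\log(mp)/n\rceil$ variables. Run LINK for every choice of at most $d$ parents per variable in $T$, and every choice of parameters on an $\eta_0$-grid of $[-1/\kappa,1/\kappa]$.
> 2. On each symmetric output $V$, run ORIENT at accuracy $\xi$ and round to $\xi\mathbb Z$. Keep the resulting model, with network $V$, if it belongs to $\mathcal F_\xi$.
> 3. Let $V^*$ be the network of the kept model with highest likelihood.
> 4. Run ORIENT on $V^*$ at accuracy $\eta_0$. Run LINK on its estimates for $T$. Return the chain graph given by this network and the estimated zero pattern.

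## 5 EXAMPLES

**An open triad.** Code the variables of Section 2 as $\pm1$. Let $\mathbf A$ be any pairwise model on the path, and let

$$P(\mathbf y\mid\mathbf a)\propto\exp\Big(b\sum_ia_iy_i+J(y_1y_2+y_2y_3)\Big).$$

With $t=\tanh b$ and $\theta=\tanh J$, the normalizing function is proportional to $1+\theta t^2(a_1a_2+a_2a_3)+\theta^2t^2a_1a_3$. The agreement score at units 1 and 3 is zero for $Y$. For $A$ it is

$$-\log\Big(1+\frac{4\theta^2t^2(1-t^2)}{(1-\theta^2t^2)^2}\Big).$$

At $t=\theta=1/2$, the conditional odds ratio is $75/91$.

**An unfaithful model.** Take three Gaussian tiers with $\omega_k=1$ and small positive $\rho_k$, where $\rho_2\ne\rho_3$. Put $B_{21}=I$, $B_{32}=\Omega_2$ and $B_{31}=-I$. The two paths from variable 1 to variable 3 cancel, so $\mathbf X_1$ and $\mathbf X_3$ are independent. A method assuming faithfulness would delete the arrow $1\to3$. However, $\delta_{21}=\rho_2$, $\delta_{32}=\rho_3-\rho_2$ and $\delta_{31}=-\rho_3$ are nonzero. Theorem 1 recovers all three arrows on any network with an open triad.

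**Correlated noise alone.** If all $\Omega_k$ are proportional and all $\delta_{kl}$ vanish, then (2) is the matrix normal model of [16]. Markov equivalent DAGs are then indistinguishable, so the condition on $\delta_{kl}$ cannot simply be removed.

## 6 CONCLUSION

Under attractive contagion, the network and the causal graph can be identified together, without faithfulness. One open triad suffices for identification. In sparse homogeneous Gaussian models, one sample can suffice for exact recovery and for estimating causal effects.

The results have limits. They rely on the chain graph factorization and exclude hidden confounders, including latent homophily. The single-sample theorem is Gaussian, and the binary finite-sample theorem assumes that influence decays with distance. The algorithms establish attainable rates but have large constants, and we have not tested them numerically. We do not know whether the single-sample rate can be attained in polynomial time.

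---

# Supplementary Material

## STANDARD FACTS

Constants $c,C>0$ may change between lines and never depend on $m,p,n$.

**(F1) Correlation inequalities [13, 21].** Let $\mu,\mu'$ be positive densities with respect to a product measure on a product of subsets of $\mathbb R$. Suppose

$$\mu(\mathbf y\wedge\mathbf y')\,\mu'(\mathbf y\vee\mathbf y')\ge\mu(\mathbf y)\,\mu'(\mathbf y')\quad\text{for all }\mathbf y,\mathbf y'.$$

Then $\mu'$ stochastically dominates $\mu$, so they have a coupling with $\mathbf Y\le\mathbf Y'$. If the inequality holds with $\mu'=\mu$, then $\mathbb E[fg]\ge\mathbb E[f]\mathbb E[g]$ for nonnegative increasing $f,g$.

**(F2) Quadratic forms [22].** For the Gaussian data of Section 4.5, let $Q$ be a fixed symmetric matrix with rank at most $r$ and operator norm at most $C$. For $0<\zeta\le1$,

$$\Pr\big(|\langle Q,R-\Sigma\rangle|>\zeta r\big)\le2e^{-c\zeta^2nr}.$$

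**(F3) Matrix functions.** If $A,B$ are symmetric and $\phi$ is $\ell$-Lipschitz on their spectra, then $\|\phi(A)-\phi(B)\|_F\le\ell\|A-B\|_F$. Indeed, for orthonormal eigenpairs $(a_i,\mathbf u_i)$ and $(b_j,\mathbf v_j)$, the squared left side is $\sum_{ij}(\phi(a_i)-\phi(b_j))^2\langle\mathbf u_i,\mathbf v_j\rangle^2$.

## PROOFS

### Proof of Lemma 1

The score is a mixed second difference of $\log P_S$, so only terms involving both $x_{l,i}$ and $x_{l,j}$ contribute. Each potential of a child involves the parent values of only one unit. The only contributing terms are therefore $v_{l,ij}$, if $i\sim j$, and $-\log Z_k$ for children $k\in S$. For a sink only the first can occur, and its contribution is nonnegative.

For the same reason, changes to the parent values at $i$ and $j$ act additively on $H_k$. Thus the ratios of $Z_k(\mathbf z^{a'a})$, $Z_k(\mathbf z^{aa'})$ and $Z_k(\mathbf z^{a'a'})$ to $Z_k(\mathbf z^{aa})$ are $\mathbb E_k[f_k]$, $\mathbb E_k[g_k]$ and $\mathbb E_k[f_kg_k]$. These are finite, and (3) follows. ∎

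### Proof of Lemma 2

Let $i\sim h\sim j$ be an open triad.

**Claim.** *Let $\mathbf Y$ follow a kernel whose contagion potentials have increasing differences. Let $f,g$ be positive and increasing, with $f,g,fg$ integrable. Then $\operatorname{Cov}(f,g)>0$ if either:*

*(i) both are strictly increasing in $y_h$; or*

*(ii) $f$ is strictly increasing in $y_i$, $g$ is strictly increasing in $y_j$, and $v_{ih},v_{jh}$ have strictly increasing differences.*

The log density is supermodular. For $y<y'$ outside a null set, (F1) therefore couples the laws given $Y_h=y$ and $Y_h=y'$ so that $\mathbf Y\le\mathbf Y'$.

In case (i), $f(\mathbf Y')>f(\mathbf Y)$. In case (ii), the conditional density of coordinate $i$ given $\mathbf Y'_{-i}$, divided by that given $\mathbf Y_{-i}$, is strictly increasing. Hence $\Pr(Y_i'>t)>\Pr(Y_i>t)$ for any $t$ that splits the state space. So $Y_i'>Y_i$, and therefore $f(\mathbf Y')>f(\mathbf Y)$, with positive probability.

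In both cases $\bar f(y)=\mathbb E[f\mid Y_h=y]$ is strictly increasing, and so is $\bar g$. Applying (F1) conditionally gives

$$\operatorname{Cov}(f,g)\ge\operatorname{Cov}\big(\bar f(Y_h),\bar g(Y_h)\big)>0,\tag{4}$$

because $Y_h$ is not constant. This proves the claim. Reversing the order of the values proves it for decreasing $f,g$.

**Class (M).** Take $a<a'$ and any configuration. For each child $k$, the functions $f_k,g_k$ are both increasing or both decreasing, according to the sign of $l\to k$. Strict spillover gives case (i). Strict own effects and contagion give case (ii). Every logarithm in (3) is therefore positive.

**Class (B).** Choose a child $k_0\in S$. Choose $a,a'$ and values of its other parents so that changing $l$ from $a$ to $a'$ changes $q_{k_0}$. Give all units identical values, consistent with this choice and with $x_l=a$. For every child $k$ we then have

$$f_k=\phi_k(y_i),\qquad g_k=\phi_k(y_j),\qquad\phi_k=\frac{q_k(\cdot\mid z')}{q_k(\cdot\mid z)},$$

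where $z,z'$ are its parent values before and after the change. Constant $\phi_k$ contribute zero to (3), and $\phi_{k_0}$ is not constant. It remains to show that $\operatorname{Cov}_k(\phi(Y_i),\phi(Y_j))>0$ for each nonconstant $\phi=\phi_k$. Write $\pi=q_k(\cdot\mid z)$ and $\theta=e^{J_k}-1$.

Under (B1), $\phi$ is strictly monotone, and case (ii) applies.

Under (B2), take $i,j$ to be the two units with common neighborhood $N$. Given $\mathbf Y_N$, the variables $Y_i,Y_j$ are independent and identically distributed. The covariance is thus $\operatorname{Var}(\mathbb E[\phi(Y_i)\mid\mathbf Y_N])$. If this vanished, there would be a constant $t$ with

$$\sum_y\pi(y)(\phi(y)-t)\prod_{h\in N}\big(1+\theta\,1\{y=y_h\}\big)=0\quad\text{for all }\mathbf y_N.$$

Vary one $y_h$. Since $\mathbf 1\mathbf 1^\top+\theta I$ is invertible, $\phi\equiv t$, a contradiction.

Under (B3), center $\phi$ under $\pi$. The kernel is the product law $\pi^{\otimes m}$ reweighted by $\Pi=\prod_{s\sim s'}(1+\theta\,1\{y_s=y_{s'}\})$. Put $\nu=\sum_y\pi(y)^2\phi(y)$. Let $d_i,d_j$ be the degrees of $i,j$, and let $t\ge1$ count their common neighbors. Expand $\Pi$ over sets of ties. A term containing $\phi(Y_i)$ has mean zero unless one of its ties touches $i$. Under the product law, therefore,

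$$\mathbb E[\phi(Y_i)\Pi]=\theta d_i\nu+O(\theta^2),$$

$$\mathbb E[\phi(Y_i)\phi(Y_j)\Pi]=\theta^2\Big[(d_id_j-t)\nu^2+t\sum_y\pi(y)^3\phi(y)^2\Big]+O(\theta^3).$$

Since $\mathbb E\Pi=1+O(\theta)$, the covariance is $\theta^2t\operatorname{Var}_\pi(\pi(Y)\phi(Y))+O(\theta^3)$. The variance is positive: otherwise $\pi\phi$ is constant with sum zero, so $\phi=0$. The covariance is thus positive for small $J_k$. There are finitely many choices of $l,k_0,k$, so one threshold serves for all.

**Class (G).** Let $K^S$ be the precision matrix of $\mathbf X_S$. Then $\Lambda=-(a-a')^2(K^S_{ll})_{ij}$, and (2) gives

$$K^S_{ll}=\Omega_l+\sum_{k\in\mathrm{ch}(l)\cap S}B_{kl}^2\Omega_k^{-1}.$$

Since $\omega_kB_{kl}=\beta_{kl}\Omega_k+\delta_{kl}W$,

$$\omega_k^2B_{kl}^2\Omega_k^{-1}=\beta_{kl}^2\Omega_k+2\beta_{kl}\delta_{kl}W+\delta_{kl}^2W^2\Omega_k^{-1}.$$

The first two terms vanish at $(i,j)$. The spectral radius of $W$ is its largest eigenvalue, so $\Omega_k\succ0$ implies $\Omega_k^{-1}=\sum_{r\ge0}\rho_k^rW^r/\omega_k^{r+1}$. All terms of this series are entrywise nonnegative. For every pair at distance two, we obtain

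$$(K^S_{ll})_{ij}\ge\sum_{k\in\mathrm{ch}(l)\cap S}\frac{\delta_{kl}^2}{\omega_k^3}>0.\tag{5}$$

∎

### Proof of Theorem 1

By Lemmas 1 and 2, the eligible variables in an ancestral set are exactly its sinks. The conditional law of a sink given the rest is its kernel, and removing a sink leaves an ancestral set. This proves that PEEL is correct.

Take any second model with attractive ties and the same distribution. Suppose $S$ is ancestral in both models, as the full set is. A sink $l$ of $S$ in the second model has nonnegative scores by Lemma 1. By Lemma 2, it is also a sink in the first. Both kernels of $l$ therefore equal $P(\mathbf x_l\mid\mathbf x_{S\setminus l})$, and $S\setminus l$ is ancestral in both models. Induction gives uniqueness.

For the converse, let $\mathcal N$ be a union of cliques. Put $\Omega=I-W/(2m)$, and give two Gaussian tiers the precision matrix

$$\begin{pmatrix}\Omega&-I/4\\-I/4&\Omega\end{pmatrix}\succ0.$$

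The kernel of $\mathbf X_2$ given $\mathbf X_1$ has strictly positive own effects and contagion. The precision of $\mathbf X_1$ is $\Omega-\Omega^{-1}/16$, a strictly decreasing function of $W$. On a clique with at least two units, $W$ has two distinct eigenvalues. There this precision equals $\omega'I-\rho'W$ for some $\rho'>0$. So the law belongs to (M) with $1\to2$. It is invariant under exchanging the tiers, so it also belongs to (M) with $2\to1$. ∎

### Proof of Proposition 1

Two chain graphs are Markov equivalent exactly when they have the same skeleton and the same complexes [7]. A complex is an induced subgraph $V\to V_1-\cdots-V_r\leftarrow V'$ with $r\ge1$.

Here the skeletons agree exactly when those of $\mathcal D,\mathcal D'$ do, and $V_1,\dots,V_r$ lie in one tier $k$. For $k\notin\mathcal C$, the complexes are the copies of unshielded colliders at $k$. For $k\in\mathcal C$, they are determined by the skeleton and $\mathrm{pa}(k)$. They also determine $\mathrm{pa}(k)$: on an open triad,

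$$X_{l,i}\to X_{k,i}-X_{k,h}-X_{k,j}\leftarrow X_{l,j}$$

is a complex exactly when $l\in\mathrm{pa}(k)$. ∎

### Proof of Theorem 2

Changing one vertex changes boundedly many potentials and normalizing functions, and changes the density by a bounded factor. Hence every configuration of a bounded number of vertices has probability at least $c$, also conditionally on any other vertices.

**A uniform margin.** In case (i) of the claim, $\bar f(1)-\bar f(0)\ge c(e^\kappa-1)$. In case (ii), the two conditional log odds of coordinate $i$ are bounded and differ by at least $\kappa$. So $\Pr(Y_i'>Y_i)\ge c$, and again $\bar f(1)-\bar f(0)\ge c$. The same holds for $g$, and $\operatorname{Var}(Y_h)\ge c$. Under (B1), we apply this to a child and configuration where the arrow has strength at least $\kappa$.

By (3) and (4), there is a constant $\Delta>0$ such that every non-sink of every ancestral set has a score at most $-\Delta$. This score occurs at two units $i,j$ at distance two.

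**A bounded conditioning set.** Fix that score's configuration. Let $U$ consist of the vertices within distance $r\ge3$ of $i$ in the tiers of $l$, its parents, its children in $S$, and their parents. Exclude the pair $X_{l,i},X_{l,j}$ itself.

Given all other vertices in $S$, the law of the pair depends on vertices outside $U$ only through $\mathbb E_kf_k$, $\mathbb E_kg_k$ and $\mathbb E_k[f_kg_k]$. These vary by at most $C\psi(r)$. Conditioning on any superset of $U$ gives a mixture of such laws. For a large constant $r$, its log odds ratio is therefore at most $-3\Delta/4$.

**The test.** We use a max-min test of the kind in [4]. Let the constant $s$ bound both $|U|$ and the number of parents and neighbors of any two vertices. Say that a pair of vertices *passes* a condition if some assignment to at most $s$ other vertices in $\mathbf X_S$ has the following property: after every extension to at most $s$ further vertices in $\mathbf X_S$, the pair's empirical conditional log odds ratio satisfies the condition.

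Hoeffding's inequality and a union bound show that, for $n\ge C\log(mp)$, all these ratios are accurate to $\min(\Delta,\kappa)/8$ with probability at least $1-1/(mp)$. Work on this event.

Every non-sink has a pair in its tier that passes "at most $-\Delta/2$". A sink has none, because extending to the pair's parents and neighbors gives a nonnegative population ratio. So we can carry out step 2 of PEEL.

For a sink $l$, a pair $(X_{l,i},V)$ passes "absolute value at least $\kappa/2$" exactly when $V$ is a parent or neighbor of $X_{l,i}$. If it is, condition on the remaining parents and neighbors at a configuration of strength at least $\kappa$. If it is not, extending to all of them makes the population ratio zero. This recovers every edge, using $(mp)^C$ tests. ∎

### Preliminaries for the Gaussian Results

All marginal and conditional covariance matrices have eigenvalues in $[\kappa,1/\kappa]$. In particular, so does each $\Omega_k$. The matrices $I$ and $W$ are orthogonal in the Frobenius inner product. Also $\|W\|^2\ge\kappa/d$, by the assumed number of pairs at distance two.

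In an eigenbasis of $W$, the matrix $K$ splits into $p\times p$ blocks $K(\lambda)$, obtained by replacing $W$ with its eigenvalue $\lambda$. By (2),

$$\det K(\lambda)=\prod_k(\omega_k-\rho_k\lambda).\tag{6}$$

Row $l$ of $K(\lambda)$ is supported on $l$, its parents, its children and their parents. These number at most $d^2+1$. Each entry is $C$-Lipschitz on the convex hull of the spectrum, where $\omega_k-\rho_k\lambda\ge\kappa$.

Thus $K(\lambda)$ and its inverse are $C$-Lipschitz in operator norm on the spectrum. After extending functions to $\mathbb R$, we can write $\Sigma_{kl}=\sigma_{kl}(W)$, where $\sigma_{kl}$ is $C$-Lipschitz and bounded by $1/\kappa$.

### Proof of Lemma 3

Let $N^*$ be the true neighborhood of $i$, and first use the true parameters. Then $e_{k,i}(N^*)$ is $\omega_k$ times the residual of $X_{k,i}$ in its Gibbs factor. It is therefore uncorrelated with $e_{k,i}(N)-e_{k,i}(N^*)$. If $N\ne N^*$, this difference has coefficient $\pm\rho_k$ on some $X_{k,j}$. Hence

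$$\mathbb E\sum_{k\in T}e_{k,i}(N)^2\ge\mathbb E\sum_{k\in T}e_{k,i}(N^*)^2+\kappa^3|T|.$$

Each residual uses boundedly many coordinates, and each coordinate occurs in at most $d+1$ of these residuals. The loss is thus a quadratic form with bounded operator norm, in at most $C|T|$ coordinates.

Apply (F2) to the loss and to the sum of squares of these coordinates, with a union bound over $(i,N)$. With the stated probability, all empirical losses are within $\kappa^3|T|/8$ of their means, and all empirical sums of squares are at most $C|T|$. On this event, perturbing the parameters by $\eta_0$ changes each loss by at most $C\eta_0|T|$. For small $\eta_0$, the unique minimizer remains $N^*$. ∎

### Proof of Lemma 4

Fix a small $\zeta>0$. Let $\mathcal Q$ be a finite set of polynomials, bounded by $1/\kappa+1$ on $[-d,d]$, that approximates there to within $\zeta$ every $CL$-Lipschitz function bounded by $1/\kappa$. It exists by the Arzelà–Ascoli and Weierstrass theorems. Let $r$ be its largest degree.

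**Step 1: concentration over all pilots.** We show that, for small enough $\varepsilon$ and with the stated probability,

$$|\langle q(V),R_{kl}-\Sigma_{kl}\rangle|\le C\zeta^2m\tag{7}$$

for all $k,l$, all $q\in\mathcal Q$ and all $\varepsilon$-pilots $V$. The constant in (7) does not depend on $\zeta$.

The maps $\tau$ of pilots are uniformly Lipschitz. They are uniformly bounded on $[-d,d]$, since $\|\tau(W)\|\le\sqrt d+1$. We can therefore partition the pilots into at most $C_\varepsilon$ groups, within which these maps differ by at most $\varepsilon$ on $[-d,d]$. Choose a representative $V_0$ of each group. The choice does not depend on the data, so (F2) gives (7) for all representatives.

Any $V$ satisfies $\|V-V_0\|\le3\varepsilon$ for its representative, so they differ in at most $9\varepsilon^2m$ entries. An entry of $q(V)-q(V_0)$ is nonzero only if a walk of length at most $r$ between its indices uses a differing edge. The difference is therefore supported on $J\times J$, for a set $J$ with $|J|\le\alpha m$ and $\alpha=C_r\varepsilon^2$. Its operator norm is at most $C$. Consequently,

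$$|\langle q(V)-q(V_0),R_{kl}-\Sigma_{kl}\rangle|\le C\Big(|J|+\sum_{i\in J}(R_{kk}+R_{ll})_{ii}\Big).$$

For fixed $J$ and $k$, (F2) bounds $\sum_{i\in J}(R_{kk})_{ii}$ by $\alpha m/\kappa+\zeta^2m$, except with probability $2e^{-c\zeta^4nm}$. There are at most $(e/\alpha)^{\alpha m}$ sets $J$. Choose $\varepsilon$ so that $\alpha\le\zeta^2$ and $\alpha\log(e/\alpha)\le c\zeta^4/2$. A union bound proves (7).

**Step 2: covariance and precision blocks.** By (F3),

$$\|(\sigma_{kl}\circ\tau^{-1})(V)-\Sigma_{kl}\|\le C\varepsilon.$$

For small $\varepsilon$, some $q\in\mathcal Q$ thus has $\|q(V)-\Sigma_{kl}\|\le2\zeta$. The definition of $\hat\Sigma_{kl}$ and (7) give

$$\|\hat\Sigma_{kl}-\Sigma_{kl}\|^2\le4\zeta^2+\tfrac2m\langle\hat\Sigma_{kl}-q(V),R_{kl}-\Sigma_{kl}\rangle\le C\zeta^2.$$

Clipping followed by inversion is a Lipschitz function. So (F3) gives $\|\hat K^U-K^U\|\le C\zeta$ for all $|U|\le d^2+1$, where $K^U=(\Sigma_{UU})^{-1}$.

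**Step 3: selecting a sink.** Suppose $S$ is ancestral. The block $K^U_{ll}$ is the inverse conditional covariance of $\mathbf X_l$ given $\mathbf X_{U\setminus l}$. Thus $K^U_{ll}\preceq K^S_{ll}$ for $U\subseteq S$, with equality for some $U$ of size at most $d^2+1$.

For the selected $U_l$, the positive semidefinite matrix $K^S_{ll}-K^{U_l}_{ll}$ therefore has trace at most $C\zeta m$. Its operator norm is at most $1/\kappa$, so

$$\|M_l-K^S_{ll}\|\le C\sqrt\zeta.$$

The positive off-diagonal part of $K^S_{ll}$ is zero for a sink. For a non-sink it has norm at least $\kappa^{11/2}$, by (5). Taking this part is a contraction, so for small $\zeta$ the algorithm selects a sink.

**Step 4: parents and parameters.** Let $l$ be that sink. If $U_l$ omitted a parent $k$, then

$$\operatorname{Cov}(\mathbf X_l\mid\mathbf X_{U_l\setminus l})\succeq\Omega_l^{-1}+\kappa\,\Omega_l^{-1}B_{lk}^2\Omega_l^{-1},$$

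because the omitted parents have conditional covariance at least $\kappa I$. All these matrices are functions of $W$, and

$$\|B_{lk}\|^2=\beta_{lk}^2+\gamma_{lk}^2\|W\|^2\ge\kappa^3/d.$$

It would follow that $\operatorname{tr}(\Omega_l-K^{U_l}_{ll})\ge cm$, contradicting Step 3 for small $\zeta$.

Hence $K^{U_l}_{ll}=\Omega_l$ and $K^{U_l}_{lk}=-B_{lk}$, with $B_{lk}=0$ for nonparents. These blocks are estimated to within $C\zeta$. Each wrong entry of $\tilde W$ requires an error of at least $\kappa/2$ in $M_l$, so $\|\tilde W-W\|\le C\zeta$.

Since $\tilde W$ is orthogonal to $I$ and has norm bounded below, the projections estimate all coefficients to within $C\zeta$. Take $C\zeta<\min(\eta,\kappa/2)$. Thresholding then recovers the zero pattern, and induction over the removed sinks finishes the proof. ∎

### Proof of Lemma 5

Maximizing the likelihood amounts to minimizing $\mathcal L(K')=\langle K',R\rangle-\log\det K'$. Write

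$$\mathcal L(K')-\mathcal L(K)=D(K')+\langle K'-K,R-\Sigma\rangle,$$

where $D(K')$ is twice the Kullback–Leibler divergence from the true law to the law with precision $K'$. Taylor's theorem and the eigenvalue bounds give

$$c\|K'-K\|_F^2\le D(K')\le C\|K'-K\|_F^2.\tag{8}$$

Counting graphs and grid points gives

$$\log|\mathcal F_\xi|\le C_\xi(m\log m+p\log p)\le C_\xi\max(m,p)\log(mp).$$

By (F2) and the sample size assumption, $|\langle K'-K,R-\Sigma\rangle|\le\xi^2mp$ throughout $\mathcal F_\xi$, with the stated probability.

A close member $K^\circ$ has $\|K^\circ-K\|_{\mathrm{op}}\le C\xi$, since each block row has boundedly many nonzero blocks, each Lipschitz in the parameters. So $\mathcal L(K')\le\mathcal L(K^\circ)$ implies $\|K'-K\|_F\le C\xi\sqrt{mp}$. By (F3), the same bound holds for $\|\log K'-\log K\|_F$.

Now average the diagonal blocks of the logarithm. By (6),

$$-\frac1p\sum_k(\log K)_{kk}=F(W),\qquad F(\lambda)=-\frac1p\sum_k\log(\omega_k-\rho_k\lambda).$$

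The causal order and the causal coefficients do not appear in $F$. Define $\tilde F$ in the same way for $K'$, and let $W'$ be its network. The Cauchy–Schwarz inequality gives $\|\tilde F(W')-F(W)\|\le C\xi$.

On the convex hull of the relevant spectrum, both functions have derivative in $[\kappa^2/4,4/\kappa^2]$. Extend them affinely to $\mathbb R$, and put $\tau=\tilde F^{-1}\circ F$. Then $\tau$ and $\tau^{-1}$ are increasing and $L$-Lipschitz, and (F3) yields $\|W'-\tau(W)\|\le C\xi$. ∎

### Proof of Theorem 3

**(a)** Choose the constants in this order:

1. Take $\eta_0$ from Lemma 3.
2. Take $\varepsilon$ from Lemma 4 at accuracy $\eta_0$.
3. Take $\xi$ small enough that Lemma 5 produces $\varepsilon$-pilots, and that parameter changes of size $2\xi$ preserve the bounds defining $\mathcal F_\xi$.
4. Take $C_1$ large, and then $C\ge C_1$ large.

Then $|T|\le p$. With probability at least $1-1/(mp)$, Lemma 3 holds for $T$, Lemma 4 holds at both accuracies, and Lemma 5 holds.

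On this event, one guess in step 1 has the true parents and nearly true parameters, so $W$ is among the outputs. Since $W$ is a $0$-pilot, step 2 keeps a close member of $\mathcal F_\xi$. By Lemma 5, $V^*$ is an $\varepsilon$-pilot. ORIENT therefore returns $\mathcal D$, the zero pattern, and parameters within $\eta_0$. The last call to LINK returns $W$. Each lemma holds simultaneously over its inputs, so reusing the data is valid.

There are at most $(Cp^d)^{|T|}=(mp)^{O(1+(\log p)/n)}$ guesses, and each takes time $n(mp)^{O(1)}$.

**(b)** Set every $\omega_k=1$ and $\rho_k=1/10$.

If $m\ge p$, let $\mathcal D$ be empty and let $\mathcal N$ be a fixed cycle with one unknown chord. This gives at least $m$ models, whose precision matrices have squared Frobenius distances at most $Cp$.

If $p>m$, let $\mathcal N$ be the cycle and let $\mathcal D$ have one unknown arrow, with $\beta=1/2$ and $\gamma=0$. This gives at least $p$ models, with squared distances at most $Cm$.

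All these models belong to $\mathfrak G$. In either case, (8) bounds the pairwise Kullback–Leibler divergences of the samples by $Cn\min(m,p)$. By Fano's inequality, the worst-case error probability is at least

$$1-\frac{Cn\min(m,p)+\log2}{\log\max(m,p)}.$$

Since $n\min(m,p)\ge2$ and $\log(mp)\le2\log\max(m,p)$, this is at least $1/2$ when $c$ is small. ∎

### Proof of Corollary 3.1

Use the selected graph to regress $x_{k,i}$ on $(W\mathbf x_k)_i$ and on $x_{l,i},(W\mathbf x_l)_i$ for $l\in\mathrm{pa}(k)$. Pool all units and copies. With probability at least $1-1/(mp)$, this is the regression based on the true graph.

The population coefficients of that regression are $(\rho_k,\beta_{kl},\gamma_{kl})/\omega_k$, and its residual variance is $1/\omega_k$. Its population Gram matrix is at least $cI$, because $\Sigma\succeq\kappa I$, the matrices $I$ and $W$ are orthogonal, and $\|W\|^2\ge\kappa/d$.

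Put $\zeta=\sqrt{\log(mp)/(nm)}$. By (F2), all $O(p)$ required moments are accurate to $C\zeta$ with probability at least $1-1/(mp)$. Hence so are all parameter estimates.

Let $\Gamma$ have blocks $\Gamma_{kl}=\Omega_k^{-1}B_{kl}$. The g-formula gives $E_{kl}$ as the $(k,l)$ block of $E=(I-\Gamma)^{-1}$. Since $\Sigma=E\operatorname{diag}(\Omega_k^{-1})E^\top$, we have $\|E\|_{\mathrm{op}}\le1/\kappa$. Bounded degree gives $\|\hat\Gamma-\Gamma\|_{\mathrm{op}}\le C\zeta$. For small $\zeta$, the resolvent identity then gives $\|\hat E-E\|_{\mathrm{op}}\le C\zeta$.

Finally, the PAOE for policies with mean vectors $\boldsymbol\mu_1,\boldsymbol\mu_2$ is $m^{-1}\mathbf 1^\top E_{kl}(\boldsymbol\mu_1-\boldsymbol\mu_2)$. Its estimation error is at most $C\zeta\,\|\boldsymbol\mu_1-\boldsymbol\mu_2\|_\infty$. ∎
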